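# A SHORT PROOF OF CONSISTENCY OF THE NUMERICAL BOOTSTRAP FOR M-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of Hong and Li's theorem that the numerical bootstrap is consistent for M-estimators with i.i.d. data, under conditions of Kim–Pollard type. We hold the resampling weights fixed instead of the data. The estimator and its bootstrap replicates then maximize weighted sums with asymptotically orthogonal weight vectors, and one limit theorem for nonrandom weights covers them all, for the multinomial and wild bootstraps alike. One tail condition, printed with "for some $\eta$", is read with "for every $\eta$", as in the original proof; we show that the theorem is false otherwise. We also relax three of the conditions, so as to admit root-$n$ estimators with Lipschitz criteria.

*MSC2020 subject classifications.* 62F40, 62F12.

*Key words and phrases.* Numerical bootstrap, M-estimation, cube root asymptotics, exchangeable weights.

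## 1. Introduction

We give a new proof of the main result of Hong and Li [8, Theorem 4.1]. Their numerical bootstrap, which extends the rescaled bootstrap of [6], adds $\epsilon_n$ times a bootstrap empirical process to the empirical measure. When $\epsilon_n\to0$ and $\sqrt n\epsilon_n\to\infty$, it recovers the limit law of a class of M-estimators that includes the cube root estimators of [9]. Our proof rests on the observation that $\sqrt n\epsilon_n\to\infty$ is an orthogonality condition on weight vectors. It needs no bootstrap version of any limit theorem and uses no lemma from [8].

Section 2 writes the numerical bootstrap as a weighted sample, and Section 2.1 relates our argument to earlier ones. Section 3 states the consistency theorem. Section 3.1 states the result for nonrandom weights from which it follows, and Section 3.2 shows how the tail condition must be read. Section 4 lists the four standard facts that we quote and contains all proofs.

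## 2. The numerical bootstrap as a weighted sample

Let $z_1,\dots,z_n$ be i.i.d. with law $P$ and empirical measure $P_n$. The numerical bootstrap replaces $P_n$ by the signed measure
$$
\mathcal Z_n^*=P_n+\epsilon_n\hat{\mathcal G}_n^*,\qquad \hat{\mathcal G}_n^*=\sum_{i=1}^n u_{ni}\delta_{z_i}.
$$
The vector $u_n\in\mathbb R^n$ is a function of resampling variables $\mathbb W_n$ that are independent of the data. We write $|\cdot|$ for the Euclidean norm.

**ASSUMPTION 2.1.** The coordinates of $u_n$ are exchangeable and sum to zero, $|u_n|\xrightarrow{p}1$, and for some constant $K$,
$$
\sum_i u_{ni}^2\,1(|u_{ni}|>K\epsilon_n)\xrightarrow{p}0. \tag{2.1}
$$

**LEMMA 2.1.** *Let $\epsilon_n\to0$ and $\sqrt n\epsilon_n\to\infty$. For exchangeable weights, (2.1) holds whenever the variables $nu_{n1}^2$ are uniformly integrable. Assumption 2.1 holds for:*

(a) *the multinomial bootstrap, $u_{ni}=(M_{ni}-1)/\sqrt n$, where $M_{ni}$ counts the appearances of $i$ in $n$ uniform draws with replacement;*

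(b) *the wild bootstrap, $u_{ni}=(\xi_i-\bar\xi)/\sqrt n$, with $\xi_i$ i.i.d. of variance one;*

(c) *$u_{ni}=(M_{ni}-m/n)/\sqrt m$ with $\epsilon_n=m^{-1/2}$, where the counts come from $m$ uniform draws with or without replacement.*

The proof in [8] treats (a) and (b), the latter with a finite third moment. Case (c) gives the $m$-out-of-$n$ bootstrap and subsampling.

Both $P_n$ and $\mathcal Z_n^*$ have the form $e_n\sum_i a_{ni}\delta_{z_i}$, with $a_n$ close to a unit vector:
$$
\begin{aligned}
P_n:&\quad e_n=n^{-1/2}, & a_{ni}&=n^{-1/2};\\
\mathcal Z_n^*:&\quad e_n=\epsilon_n, & a_{ni}&=u_{ni}+(n\epsilon_n)^{-1}.
\end{aligned}\tag{2.2}
$$
The inner product of these two vectors is $1/(\sqrt n\epsilon_n)$. The vectors of two independent bootstrap draws are nearly orthogonal as well. Once the weights are fixed, each criterion is a sum of independent terms under the true law $P$, and orthogonal weights give asymptotically independent maximizers. Asymptotic independence of two replicates then forces their conditional law to converge.

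### 2.1. Comparison with earlier arguments

The only earlier proof we know is the one in the supplement to [8], which conditions on the data. After treating the sample estimator, it develops a bootstrap rate lemma, conditional central limit theorems and a bootstrap argmax theorem. The rate and equicontinuity arguments are carried out separately for wild and multinomial weights, with multiplier inequalities for the former. Below, the rate, equicontinuity, central limit and argmax arguments are each made once.

The devices we combine are known. Conditioning on the weights was used for bootstrap means and $t$-statistics in [1, 4]. The argument with two replicates goes back to Hoeffding [7]; see [2] for its bootstrap form. The localization and the truncation that exploits (x) and (xi) below come from [9], and the summation over shells is standard [13, Section 3.2]. Our equicontinuity argument adapts those of [12, Section 10] and [13, Section 2.11].

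Validity of subsampling and of the $m$-out-of-$n$ bootstrap in nonstandard M-estimation is already known [5, 10]. A different consistent bootstrap for cube root estimators is given in [3].

## 3. Consistency for M-estimators

Let $\pi(z,\theta)$, $\theta\in\Theta\subset\mathbb R^d$, be the criterion, and put
$$
g(\cdot,\theta)=\pi(\cdot,\theta)-\pi(\cdot,\theta_0),\qquad 
\mathcal G_R=\{g(\cdot,\theta):|\theta-\theta_0|\le R\},\qquad 
G_R=\sup_{f\in\mathcal G_R}|f|.
$$
The classes $\mathcal G_R$ are *uniformly manageable* [9, 11] if there is a nonincreasing function $D$, with $\int_0^1\sqrt{\log D(x)}\,dx<\infty$, that has the following property. For all small $R$, all finitely supported measures $\nu$ and all $x\in(0,1]$, at most $D(x)$ members of $\mathcal G_R$ can be pairwise more than $x(\nu G_R^2)^{1/2}$ apart in $L^2(\nu)$.

The estimator $\hat\theta_n$ is a measurable function of the data, and $\hat\theta_n^*$ is a measurable function of the data and $\mathbb W_n$. As usual in the framework of [9], suprema are taken to be measurable. We write $X_n\overset{\mathbb P}{\underset{\mathbb W}{\rightsquigarrow}}X$ if the bounded Lipschitz distance between the law of $X$ and the conditional law of $X_n$ given the data tends to zero in probability. The conditional order symbols $o_p^*$ and $O_p^*$ of [8] are equivalent to $o_p$ and $O_p$ under the joint law, by Markov's inequality and bounded convergence. We use the latter.

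**THEOREM 3.1** (Consistency of the numerical bootstrap). *Let Assumption 2.1 hold, let $\rho\in(0,2)$, and put $\gamma=1/(2(2-\rho))$. Assume the following conditions, numbered as in* [8]:

(i) $P_ng(\cdot,\hat\theta_n)\ge\sup_\Theta P_ng(\cdot,\theta)-o_p(n^{-2\gamma})$ *and* $\mathcal Z_n^*g(\cdot,\hat\theta_n^*)\ge\sup_\Theta\mathcal Z_n^*g(\cdot,\theta)-o_p(\epsilon_n^{4\gamma})$.

(ii) $\hat\theta_n\xrightarrow{p}\theta_0$ *and* $\hat\theta_n^*-\hat\theta_n\xrightarrow{p}0$.

(iii) $\theta_0$ *lies in the interior of* $\Theta$.

(iv) *The classes $\mathcal G_R$ are uniformly manageable.*

(v) *At $\theta_0$, the map $\theta\mapsto Pg(\cdot,\theta)$ has second derivative $-H$, with $H$ positive definite.*

(vi) *The limit $\Sigma_\rho(s,t)=\lim_{\alpha\to\infty}\alpha^{2\rho}Pg(\cdot,\theta_0+s/\alpha)g(\cdot,\theta_0+t/\alpha)$ exists for all $s,t$.*

(vii) *For all $t$ and $\eta>0$, $\alpha^{2\rho}Pg(\cdot,\theta_0+t/\alpha)^2\,1(|g(\cdot,\theta_0+t/\alpha)|>\eta\alpha^{2(1-\rho)})\to0$ as $\alpha\to\infty$.*

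(viii) $PG_R^2=O(R^{2\rho})$ *as* $R\downarrow0$.

(ix) $\epsilon_n\downarrow0$ *and* $\sqrt n\epsilon_n\to\infty$.

(x) *For every $\eta>0$ there is a $K$ with $PG_R^2\,1(G_R>K)<\eta R^{2\rho}$ for all small $R$.*

(xi) *Near $\theta_0$, $P|g(\cdot,\theta_1)-g(\cdot,\theta_2)|=O(|\theta_1-\theta_2|^{2\rho})$ as $|\theta_1-\theta_2|\to0$.*

*Let the centered Gaussian process $\mathcal Z_0$ with covariance $\Sigma_\rho$ have nondegenerate increments, that is, $\operatorname{Var}(\mathcal Z_0(s)-\mathcal Z_0(t))>0$ for $s\neq t$. Then $\mathcal Z_0$ has a continuous version, and*
$$
\mathcal J=\arg\max_h\{\mathcal Z_0(h)-\tfrac12h'Hh\}
$$
*exists and is unique almost surely. Moreover, $\hat\theta_n-\theta_0=O_p(n^{-\gamma})$, $\hat\theta_n^*-\theta_0=O_p(\epsilon_n^{2\gamma})$, and*
$$
\hat{\mathcal J}_n\equiv n^\gamma(\hat\theta_n-\theta_0)\rightsquigarrow\mathcal J,\qquad
\hat{\mathcal J}_n^*\equiv\epsilon_n^{-2\gamma}(\hat\theta_n^*-\hat\theta_n)\overset{\mathbb P}{\underset{\mathbb W}{\rightsquigarrow}}\mathcal J,\qquad
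\hat{\mathcal J}_n^*\rightsquigarrow\mathcal J .
$$
*The conclusions remain true if* (vii), (x) *and* (xi) *are replaced by the following two conditions:*

(A) *For every $\eta>0$, $R^{-2\rho}PG_R^2\,1(G_R>\eta R^{2\rho-2})\to0$ as $R\downarrow0$.*

(B) *With the supremum taken over $\theta_1,\theta_2$ within $R$ of $\theta_0$ and within $\tau R$ of each other,*
$$
\lim_{\tau\downarrow0}\limsup_{R\downarrow0}R^{-2\rho}\sup P\{g(\cdot,\theta_1)-g(\cdot,\theta_2)\}^2=0 .
$$

The rates have a simple explanation. In the notation (2.2), at distance $\lambda$ from $\theta_0$ the criterion has noise of order $e_n\lambda^\rho$ and drift of order $\lambda^2$. These balance at $\lambda=e_n^{2\gamma}$.

The main examples are cube root estimators, with $\rho=1/2$, and smooth estimators, with $\rho=1$. The second example needs the last part of the theorem: although [8] allows $\rho\in(0,3/2)$, we will see that (v) and (xi) force $\rho\le1/2$. Conditions (A) and (B) do not have this defect. Suppose that
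$$
|g(\cdot,\theta_1)-g(\cdot,\theta_2)|\le L|\theta_1-\theta_2|^\rho
$$
near $\theta_0$, with $PL^2<\infty$, the kind of bound that the proof in [8] brings in for larger $\rho$. Then (B) is immediate and $G_R\le LR^\rho$. Hence the expression in (A) is at most $PL^2\,1(L>\eta R^{\rho-2})\to0$.

### 3.1. M-estimation with nonrandom weights

Call a nonrandom sequence $(a_n,e_n)\in\mathbb R^n\times(0,\infty)$ *admissible* if, for some constant $K$,
$$
e_n\to0,\qquad e_n\sum_ia_{ni}=1,\qquad|a_n|\to1,\qquad\sum_ia_{ni}^2\,1(|a_{ni}|>Ke_n)\to0. \tag{3.1}
$$

**THEOREM 3.2.** *Let $\rho$ and $\gamma$ be as above. Assume* (iii), (iv), (vi), (viii), (A), (B), *nondegenerate increments, and*
$$
Pg(\cdot,\theta_0+t)=-\tfrac12t'Ht+o(|t|^2)\quad\text{with }H\text{ positive definite}. \tag{3.2}
$$
*Then $\mathcal Z_0$ has a continuous version, and $\mathcal J$ exists and is unique almost surely.*

*For $j=1,\dots,k$, let $(a_n^j,e_n^j)$ be admissible, with $a_n^j\cdot a_n^l\to0$ for $j\ne l$. Let $\hat\theta_n^j\xrightarrow{p}\theta_0$ maximize $e_n^j\sum_ia_{ni}^jg(z_i,\theta)$ over $\Theta$ up to $o_p((e_n^j)^{4\gamma})$. Then the vectors $(e_n^j)^{-2\gamma}(\hat\theta_n^j-\theta_0)$ converge jointly in law to $k$ independent copies of $\mathcal J$. Here $n$ may be restricted to any subsequence.*

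### 3.2. The tail condition: A counterexample

In [8], condition (x) is printed with "for some $\eta>0$". Read literally, it follows from (viii). The proof there uses arbitrarily small $\eta$, as does the corresponding condition in [9]. That reading is necessary.

**PROPOSITION 3.3.** *If* (x) *is required only for some $\eta$, the conclusion $\hat{\mathcal J}_n\rightsquigarrow\mathcal J$ can fail, with $d=1$ and $\rho=1/2$.*

## 4. Proofs for the theorems

Besides elementary probability and the Lindeberg central limit theorem, the proofs of the two theorems use four standard facts. None concerns the bootstrap.

**F1** (Symmetrization and Dudley's bound [13, Lemma 2.3.6 and Corollary 2.2.8]). Let $X_1,\dots,X_n$ be independent real processes with $E\sup_t|X_i(t)|<\infty$. Let $N\ge1$ be a nonincreasing function, and let $0\le V\le\Psi$ be random variables. Suppose that the vectors $(X_1(t),\dots,X_n(t))$ have norm at most $V$ and, for each $x\in(0,1]$, are covered by $N(x)$ balls of radius $x\Psi$. Then, for a universal constant $C_0$,
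$$
E\sup_t\Big|\sum_i\{X_i(t)-EX_i(t)\}\Big|\le E[\Psi\, I(V/\Psi)],\qquad I(v)=C_0\int_0^v\sqrt{\log 2N(x)}\,dx .
$$

**F2** ([13, Theorems 1.5.4 and 1.5.7, Addendum 1.5.8]). Let $Y_n$ be processes with bounded paths on a compact set $T\subset\mathbb R^p$. Suppose that their finite-dimensional laws converge and that, for every $\eta>0$,
$$
\lim_{\tau\downarrow0}\limsup_n\Pr\Big(\sup_{|s-t|\le\tau}|Y_n(s)-Y_n(t)|>\eta\Big)=0 .
$$
Then $Y_n$ converges weakly in $\ell^\infty(T)$ to a process with continuous paths.

**F3** (Argmax theorem [13, Theorem 3.2.2]). Let $Q_n\rightsquigarrow Q$ in $\ell^\infty(T)$ for every compact $T\subset\mathbb R^p$, where $Q$ is continuous and has a unique maximizer almost surely. If $\hat h_n=O_p(1)$ and $Q_n(\hat h_n)\ge\sup Q_n-o_p(1)$, then $\hat h_n\rightsquigarrow\arg\max Q$.

**F4** ([9, Lemma 2.6]). A continuous Gaussian process on $\mathbb R^d$, centered or not, with nondegenerate increments almost surely has at most one maximizer.

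### Proof for Theorem 3.1

We deduce it from Theorem 3.2, which is proved next.

*Step 1: The conditions on the model.* We first derive (A) and (B) from the original conditions. Cut the segment from $\theta_0$ to a nearby $\theta$ into $q$ equal pieces. Then (xi) gives $P|g(\cdot,\theta)|=O(q^{1-2\rho})$. If $\rho>1/2$, it follows that $Pg$ vanishes near $\theta_0$, contrary to (v). Thus $\rho\le1/2$, so $R^{2\rho-2}\to\infty$ and (x) implies (A).

A difference $\Delta$ of two members of $\mathcal G_R$ satisfies $\Delta^2\le4G_R^2\,1(G_R>K)+2K|\Delta|$. By (x) and (xi), the upper limit in (B) is therefore at most $4\eta+CK\tau^{2\rho}$. Letting $\tau\downarrow0$ and then $\eta\downarrow0$ gives (B).

For (3.2), it suffices by (v) to show that $Pg$ has zero gradient at $\theta_0$. Otherwise some nearby $\theta_1$ has $Pg(\cdot,\theta_1)>0$, and (viii) provides an $R>0$ with $PG_R<Pg(\cdot,\theta_1)$. But (i) and (ii) give $P_nG_R\ge P_ng(\cdot,\theta_1)-o_p(1)$, contradicting the law of large numbers.

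*Step 2: Three weight vectors.* Take two independent copies $\mathbb W_n^1,\mathbb W_n^2$ of the resampling variables, with weights $u_n^1,u_n^2$ and bootstrap estimators $\hat\theta_n^1,\hat\theta_n^2$. Put $\hat\theta_n^3=\hat\theta_n$, and define $(a_n^j,e_n^j)$ by (2.2). The third pair is admissible with $K=1$.

For $j=1,2$, the vector $a_n^j-u_n^j$ has norm $\beta_n=1/(\sqrt n\epsilon_n)\to0$, and its entries equal $\beta_n^2\epsilon_n$. Hence, for large $n$,
$$
\sum_i(a_{ni}^j)^2\,1(|a_{ni}^j|>(K+1)\epsilon_n)\le2\sum_i(u_{ni}^j)^2\,1(|u_{ni}^j|>K\epsilon_n)+2\beta_n^2 ,
$$
so (3.1) holds in probability. Also $a_n^j\cdot a_n^3=\beta_n$ and $a_n^1\cdot a_n^2=u_n^1\cdot u_n^2+\beta_n^2$.

For fixed vectors $u,v$ with zero sums and a uniformly random permutation $\Pi$ of the coordinates, expanding the square gives
$$
E(u\cdot\Pi v)^2=\frac{|u|^2|v|^2}{n-1}.
$$
By exchangeability, $u_n^1\cdot u_n^2$ has the law of $u_n^1\cdot\Pi u_n^2$, so it tends to zero in probability.

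*Step 3: Fixing the weights.* Let $\Lambda_n$ be the sum of the three distances $|\hat\theta_n^j-\theta_0|$ and the three maximization errors, the $j$th error being divided by $(e_n^j)^{4\gamma}$. By (i) and (ii), $E[\Lambda_n\wedge1\mid\mathbb W_n^1,\mathbb W_n^2]\xrightarrow{p}0$.

Every subsequence has a further subsequence along which this limit and those of Step 2 hold almost surely. Fixing the resampling variables leaves the law of the data unchanged, so along this further subsequence Theorem 3.2 applies to almost every realization of them. Integrating by bounded convergence, we obtain, along the whole sequence,
$$
\big((e_n^j)^{-2\gamma}(\hat\theta_n^j-\theta_0)\big)_{j=1,2,3}\rightsquigarrow(\mathcal J_1,\mathcal J_2,\mathcal J_3),
$$
where the $\mathcal J_j$ are independent copies of $\mathcal J$. This gives both rates and $\hat{\mathcal J}_n\rightsquigarrow\mathcal J$. Since $\epsilon_n^{-2\gamma}(\hat\theta_n-\theta_0)=\beta_n^{2\gamma}\hat{\mathcal J}_n=o_p(1)$, the two replicates of $\hat{\mathcal J}_n^*$ satisfy $(\hat{\mathcal J}_n^{*1},\hat{\mathcal J}_n^{*2})\rightsquigarrow(\mathcal J_1,\mathcal J_2)$. In particular, $\hat{\mathcal J}_n^*\rightsquigarrow\mathcal J$.

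*Step 4: The conditional law.* Let $\phi$ be bounded and continuous, and put $\bar\phi=\phi-E\phi(\mathcal J)$. The replicates are i.i.d. given the data, so
$$
E\Big[\big(E[\bar\phi(\hat{\mathcal J}_n^*)\mid z_1,\dots,z_n]\big)^2\Big]
=E\big[\bar\phi(\hat{\mathcal J}_n^{*1})\bar\phi(\hat{\mathcal J}_n^{*2})\big]\to\big(E\bar\phi(\mathcal J)\big)^2=0 .
$$
Apply this to a countable convergence-determining family of functions $\phi$. Every subsequence then has a further subsequence along which the conditional law converges weakly, almost surely, to the law of $\mathcal J$. The bounded Lipschitz distance metrizes weak convergence, so $\hat{\mathcal J}_n^*\overset{\mathbb P}{\underset{\mathbb W}{\rightsquigarrow}}\mathcal J$. ∎

### Proof for Theorem 3.2

Choose $R_0,c>0$ so that (iv) and (viii) apply for $R\le R_0$, the ball $|\theta-\theta_0|\le R_0$ lies in $\Theta$, and $Pg(\cdot,\theta)\le-c|\theta-\theta_0|^2$ on that ball.

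In Steps 1–3 we work with one admissible sequence, written $(a,e)$. Put $\lambda=e^{2\gamma}$, so that $e=\lambda^{2-\rho}$, and define
$$
f_h=\lambda^{-\rho}g(\cdot,\theta_0+\lambda h),\qquad Y_n(h)=\sum_ia_i\{f_h(z_i)-Pf_h\}.
$$
Because $e\sum_ia_i=1$, the criterion at $\theta_0+\lambda h$, divided by $\lambda^2$, is
$$
Q_n(h)=Y_n(h)+\lambda^{-2}Pg(\cdot,\theta_0+\lambda h). \tag{4.1}
$$
Set $Q_n(h)=Q_n(0)=0$ when $\theta_0+\lambda h\notin\Theta$. The rescaled estimator $\hat h_n=(\hat\theta_n^j-\theta_0)/\lambda$ maximizes $Q_n$ up to $o_p(1)$.

*Step 1: A growth bound.* For $0<r\le R_0/\lambda$, let
$$
F=\lambda^{-\rho}G_{r\lambda},\qquad\Phi=2\Big(\sum_ia_i^2F(z_i)^2\Big)^{1/2},\qquad\Gamma=2\max_i|a_i|F(z_i),
$$
$$
S=\big\{\big(a_i(f_s-f_t)(z_i)\big)_{i\le n}:|s|,|t|\le r\big\}\subset\mathbb R^n .
$$
Vectors in $S$ have norm at most $\Phi$ and coordinates bounded by $\Gamma$. By (viii), $E\Phi^2\le Cr^{2\rho}$. Here and below, constants $C$ do not depend on $n$ or $r$.

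Apply (iv) with $\nu=\sum_ia_i^2\delta_{z_i}$, and approximate $f_s$ and $f_t$ by members of a maximal separated set. This covers $S$ by $N(x)=D(x)^2$ balls of radius $x\Phi$ with centers in $S$. We use F1 with this $N$ throughout, so $I(1)<\infty$ and $I(v)\to0$ as $v\downarrow0$. Since $f_0=0$, F1 gives
$$
E\sup_{|h|\le r}|Y_n(h)|\le I(1)E\Phi\le Cr^\rho. \tag{4.2}
$$
Let $T_n(r)=\sup\{|Y_n(h)|/|h|^2:r\le|h|\le R_0/\lambda\}$. Summing (4.2) over dyadic shells and using $\rho<2$,
$$
ET_n(r)\le\sum_{l\ge0}\frac{C(2^{l+1}r)^\rho}{(2^lr)^2}\le C'r^{\rho-2}. \tag{4.3}
$$

If $r\le|\hat h_n|\le R_0/\lambda$ and $T_n(r)\le c/2$, then $Q_n(\hat h_n)\le-cr^2/2$. On the other hand, $Q_n(\hat h_n)\ge-o_p(1)$, and $|\hat h_n|\le R_0/\lambda$ with probability tending to one. Hence $\limsup_n\Pr(|\hat h_n|\ge r)\le2C'r^{\rho-2}/c$, and so $\hat h_n=O_p(1)$.

*Step 2: The Lindeberg condition.* Now fix $r$. For every $\eta>0$,
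$$
\sum_ia_i^2PF^2\,1(|a_i|F>\eta)\le|a|^2PF^2\,1\Big(F>\frac{\eta}{Ke}\Big)+PF^2\sum_ia_i^2\,1(|a_i|>Ke)\to0. \tag{4.4}
$$
The first term tends to zero by (A), because its event is $\{G_{r\lambda}>(\eta/K)\lambda^{2\rho-2}\}$. The second tends to zero by (viii) and (3.1). Since $E\Gamma^2/4$ is at most $\eta^2$ plus the left side of (4.4), we also have $E\Gamma^2\to0$.

*Step 3: Equicontinuity.* In this step, suprema run over $|s|,|t|\le r$ with $|s-t|\le\tau$. Put
$$
V_\tau^2=\sup\sum_ia_i^2(f_s-f_t)^2(z_i).
$$
Squaring every coordinate is a $2\Gamma$-Lipschitz map on $S$ that fixes $0\in S$. Thus F1 applies to the summands $a_i^2(f_s-f_t)^2(z_i)$ with $V=\Psi=2\Gamma\Phi$, and gives
$$
EV_\tau^2\le|a|^2\sup P(f_s-f_t)^2+2I(1)\,(E\Gamma^2\,E\Phi^2)^{1/2}.
$$
By (B) and Step 2, $\lim_{\tau\downarrow0}\limsup_nEV_\tau^2=0$.

Next apply F1 to the increments themselves, with $V=V_\tau$ and $\Psi=\Phi$. For any $v\in(0,1]$, splitting according to whether $V_\tau\le v\Phi$ gives
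$$
E\sup|Y_n(s)-Y_n(t)|\le E[\Phi\,I(V_\tau/\Phi)]\le I(v)\,E\Phi+\frac{I(1)}{v}\,EV_\tau .
$$
Letting $n\to\infty$, then $\tau\downarrow0$, then $v\downarrow0$ verifies the equicontinuity condition in F2.

*Step 4: Finite-dimensional limits.* Restore the index $j$. By (3.2), $Pf_h^j\to0$ for each $h$. Hence (vi), the Cauchy–Schwarz inequality and orthogonality give
$$
\operatorname{Cov}\big(Y_n^j(s),Y_n^l(t)\big)=(a_n^j\cdot a_n^l)\operatorname{Cov}_P(f_s^j,f_t^l)\to1(j=l)\,\Sigma_\rho(s,t).
$$
Each $Y_n^j(h)$ satisfies the Lindeberg condition by (4.4) with $r\ge|h|$. Indeed, once $|a||Pf_h|\le\eta$, the inequality $|a_i(f_h-Pf_h)|>2\eta$ implies both $|a_i|F>\eta$ and $|f_h-Pf_h|\le2F$. By the multivariate Lindeberg theorem, the finite-dimensional laws of $(Y_n^1,\dots,Y_n^k)$ converge to those of independent copies $\mathcal Z_0^1,\dots,\mathcal Z_0^k$ of $\mathcal Z_0$.

*Step 5: The maximizers.* By F2, $\mathcal Z_0$ has a continuous version, and each $Y_n^j$ converges weakly to it on every ball. Fatou's lemma on bounded annuli, followed by monotone convergence, carries (4.3) to the limit:
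$$
E\sup_{|h|\ge r}|\mathcal Z_0(h)|/|h|^2\le C'r^{\rho-2}.
$$
Thus $\mathcal Z_0(h)=o(|h|^2)$ almost surely as $|h|\to\infty$. It follows that $\mathcal J$ exists, and it is unique by F4.

Finally, F2, (3.2) and (4.1) show that, on compact subsets of $\mathbb R^{kd}$,
$$
\sum_{j=1}^kQ_n^j(h_j)\rightsquigarrow\sum_{j=1}^k\big\{\mathcal Z_0^j(h_j)-\tfrac12h_j'Hh_j\big\}.
$$
The vector $(\hat h_n^1,\dots,\hat h_n^k)$ is $O_p(1)$ and maximizes the left side up to $o_p(1)$. The unique maximizer of the right side consists of $k$ independent copies of $\mathcal J$. Now apply F3. ∎

### Proof for Lemma 2.1

Put $\zeta_n=\sqrt n\,u_{n1}$. For $K=1$, the sum in (2.1) has expectation $E\zeta_n^2\,1(|\zeta_n|>\sqrt n\epsilon_n)$, which proves the first claim. That claim applies to (a), where $\zeta_n$ has bounded third absolute moment, and to (b), where $\zeta_n$ converges in $L^2$. In (b), $|u_n|\xrightarrow{p}1$ by the law of large numbers. Exchangeability and zero sums are clear in all cases.

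For $m$ draws, including $m=n$ in (a),
$$
|u_n|^2=1-\frac mn+\frac Um,\qquad U=\sum_iM_{ni}(M_{ni}-1).
$$
Here $U$ is twice the number of coinciding pairs of draws. With replacement, these coincidences are pairwise independent and have probability $1/n$. So $U/m$ has mean $(m-1)/n$ and variance at most $2/n$. Without replacement, $U=0$, and in (c) we have $m/n\to0$. In each case $|u_n|\xrightarrow{p}1$.

In (c), $|u_{ni}|>\epsilon_n$ requires $M_{ni}\ge2$ once $m\le n$. The sum in (2.1), with $K=1$, is therefore at most $2U/m\xrightarrow{p}0$. ∎

### Proof for Proposition 3.3

Let $\Theta=[-1,1]$ and $\theta_0=0$. Let $z=(\sigma,x,y)$ have independent coordinates, where $\sigma$ is a fair sign, $x$ is uniform on $[-1,1]$, and $\Pr(y\le t)=t^3$ on $(0,1]$. For a constant $\kappa>0$, put
$$
g^0(z,\theta)=\sigma\{1(x\le\theta)-1(x\le0)\}-\theta^2/2,\qquad\pi=g=g^0+\kappa y^{-1}1(\theta=y).
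$$
Take multinomial weights, any $\epsilon_n$ satisfying (ix), and any estimators satisfying (i).

For each $\theta$ we have $g=g^0$ almost surely. This gives (v)–(vii) and (xi), with $H=1$ and with $\mathcal Z_0$ a two-sided Brownian motion of variance $|h|/2$. Next,
$$
G_R\le1(|x|\le R)+R^2/2+\kappa y^{-1}1(y\le R),\qquad Py^{-2}1(y\le R)=3R .
$$
So (viii) holds, and (x) holds for some large $\eta$.

The subgraphs of $g(\cdot,\theta)$ and $g^0(\cdot,\theta)$ are fixed Boolean combinations of polynomial inequalities of bounded degree. They therefore form VC classes, and (iv) holds for both functions for all $R\le1$ [13, Section 2.6]. By F1, applied with the weights fixed, the sample and bootstrap criteria converge uniformly in probability to $-\theta^2/2$. This gives (ii).

Let $Q_n^0(h)=n^{2/3}P_ng^0(\cdot,n^{-1/3}h)$ for $|h|\le n^{1/3}$, and define $Q_n$ likewise from $g$. Put $h_n=n^{1/3}\min_iy_i$, so that $\Pr(h_n>t)\le\exp(-t^3)$. The bounds (4.2) and (4.3), which use only (iv) and (viii), apply to $g^0$. They show that
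$$
B_n=h_n\Big\{\sup_hQ_n^0(h)-Q_n^0(h_n)+1\Big\}=O_p(1).
$$
This variable does not depend on $\kappa$. On the event $B_n<\kappa$,
$$
Q_n(h_n)\ge Q_n^0(h_n)+\kappa/h_n>\sup_hQ_n^0(h)+1\ge\sup_{h\le0}Q_n(h)+1 .
$$
Hence $\liminf_n\Pr(\hat{\mathcal J}_n>0)\ge3/4$ when $\kappa$ is large. But $\mathcal J$ is symmetric, and it is almost surely nonzero by the law of the iterated logarithm at the origin. Thus $\Pr(\mathcal J\ge0)=1/2$, and $\hat{\mathcal J}_n$ does not converge in law to $\mathcal J$. ∎

## REFERENCES

[1] ARENAL-GUTIÉRREZ, E. and MATRÁN, C. (1996). A zero-one law approach to the central limit theorem for the weighted bootstrap mean. *Ann. Probab.* **24** 532–540.

[2] BÜCHER, A. and KOJADINOVIC, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.* **32** 1145–1165.

[3] CATTANEO, M. D., JANSSON, M. and NAGASAWA, K. (2020). Bootstrap-based inference for cube root asymptotics. *Econometrica* **88** 2203–2219.

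[4] CSÖRGŐ, M., MARTSYNYUK, YU. V. and NASARI, M. M. (2012). Another look at bootstrapping the Student $t$-statistic. arXiv:1209.4089.

[5] DELGADO, M. A., RODRÍGUEZ-POO, J. M. and WOLF, M. (2001). Subsampling inference in cube root asymptotics with an application to Manski's maximum score estimator. *Econom. Lett.* **73** 241–250.

[6] DÜMBGEN, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* **95** 125–140.

[7] HOEFFDING, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* **23** 169–192.

[8] HONG, H. and LI, J. (2020). The numerical bootstrap. *Ann. Statist.* **48** 397–412. Supplement: DOI 10.1214/19-AOS1812SUPP.

[9] KIM, J. and POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

[10] LEE, S. M. S. and PUN, M. C. (2006). On $m$ out of $n$ bootstrapping for nonstandard M-estimation with nuisance parameters. *J. Amer. Statist. Assoc.* **101** 1185–1197.

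[11] POLLARD, D. (1989). Asymptotics via empirical processes. *Statist. Sci.* **4** 341–366.

[12] POLLARD, D. (1990). *Empirical Processes: Theory and Applications*. IMS, Hayward, CA.

[13] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
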